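# Bracketing Univariate Functions from Values and Derivatives: The Midpoint Removes at Least Half the Area at Every Order of Smoothness

Claude

*Autonomous unpublished manuscript*

## Statement of scope and purpose

A bound on one derivative of a function turns a few evaluations into guaranteed upper and lower bounds. We ask how much of the area between these bounds is certain to disappear after further evaluations. We treat a derivative bound of any order, assuming that each evaluation also returns the lower derivatives.

## Abstract

Let $f$ be a univariate function with $|f^{(r)}|\le L$, and suppose that an evaluation returns $f,f',\dots,f^{(r-1)}$. For every $r\ge1$ and all data at the ends of an interval, we prove that evaluating at the midpoint removes at least half of the area between the best upper and lower bounds. For each $r$, no rule for choosing the point guarantees a larger fraction for all data. The proof shows that the mean width of the bracket is superadditive. We also prove that $n-1$ points, chosen from the endpoint data alone, leave at most the fraction $4(r/2n)^r$ of the area. The constant $4$ cannot be replaced by anything below $\pi/2$. Repeated bisection of the largest bracket leaves at most the fraction $16(8r/n)^r$.

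**Key words:** function estimation, sampling strategy, perfect splines, Markov moment problem, worst case analysis.

## 1 Introduction

Two evaluations of a Lipschitz function confine its graph to a parallelogram. Zabinsky, Smith and Kristinsdottir [11] computed the region that a third evaluation removes, and showed that the midpoint is best in the worst case. Their formulas show that it always removes at least half of the parallelogram. This guarantee is relative to the uncertainty that actually remains, so it is informative even when the parallelogram is very thin.

In this paper we ask what becomes of the fraction one half when the bound is placed on the $r$-th derivative. The zero function suggests that bisection should leave only the fraction $2^{-r}$. For general data, however, the bracket is bounded by splines whose knots depend nonlinearly on the data. It is then not evident that bisection removes any fixed fraction.

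Several authors have studied the case $r=1$. Sukharev [10] constructed a sequentially optimal integration algorithm. Baran, Demaine and Katz [1] compared bisection with the best sample for the given function, and [4] does the same for monotone functions. For convex functions, Rote [8] proved quadratic convergence of sandwich algorithms. Sonnevend [9] gave sequential algorithms of optimal order for uniform recovery of functions with a monotone derivative of higher order.

For a bounded $r$-th derivative, it is classical that the best bounds are perfect splines [3, 6]. With endpoint data, finding them is an instance of Markov's moment problem [5]. Markov's exponential transform has been combined with entropy maximization in [2], and the arctangent densities used below appear in the bounded maximum entropy method of [7]. Our area formula (Theorem 1) is a form of this theory suited to brackets, and we prove it for completeness.

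Our contribution is to compare the brackets before and after sampling. We prove that the mean widths of the brackets on the pieces of an interval sum to at most the original mean width. Hence the midpoint removes at least half the area for every $r$, and we show that additional smoothness never improves this guarantee. Smoothness does help over many evaluations. We determine the constant in the resulting rate $n^{-r}$ to within the factor $8/\pi$, for all $r$. We know of no earlier results of either kind for a bounded derivative of order $r\ge2$.

## 2 Methodology

Fix $r\ge1$. A function on $I=[a,b]$ is *admissible* if $f^{(r-1)}$ has Lipschitz constant $L$. An evaluation at $x$ returns $f(x),\dots,f^{(r-1)}(x)$. Dividing by $L$, we take $L=1$.

The *bracket* is the region between the pointwise supremum and infimum of the admissible functions that agree with the evaluations. Admissible functions can be joined at a sample point. The bracket over an interval $J$ between consecutive sample points therefore depends only on the data at the ends of $J$. We write $A(J)$ for its area and $h_J$ for the length of $J$. The estimate midway between the bounds has $L^1$ error at most $A(J)/2$ on $J$.

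The procedure of [11] extends as follows.

**Step 1** Evaluate at $a$ and $b$, and start a list with the interval $I$.

**Step 2** Select an interval $J$ in the list with the largest area $A(J)$.

**Step 3** Stop if the bracket is small enough or the budget is spent. Otherwise evaluate at the midpoint of $J$, replace $J$ by its halves, and return to Step 2.

To analyze it, put $u=f^{(r)}$, so that $|u|\le1$. By Taylor's formula, given the data at the left end of $J$, the data at the right end are equivalent to the moments

$$m_k=\int_J x^k u\,dx,\qquad 0\le k<r .$$

The area depends only on $m=(m_0,\dots,m_{r-1})$, which ranges over a compact convex set $\mathcal M_J\subset\mathbb R^r$.

We parametrize $J=[x_1,x_2]$ by $x=(x_1+x_2)/2+(h_J/2)\cos\theta$. When $\theta$ is regarded as a function of $x$, it lies in $[0,\pi]$. Let $\langle g\rangle$ denote the mean over a period in $\theta$, and put

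$$\|g\|^2=\langle|g|^2\rangle,\qquad G_J(g)=\exp\langle\log|g|\rangle .$$

Jensen's formula gives $G_J(\sin\theta)=1/2$ and

$$G_J(x-\zeta)=G_J(x-\bar\zeta)=\tfrac14\left|\sqrt{\zeta-x_1}+\sqrt{\zeta-x_2}\right|^2, \tag{1}$$

where $\operatorname{Im}\zeta\ge0$ and both roots lie in the closed first quadrant. For $\zeta\in J$ this equals $h_J/4$.

## 3 Midpoint sampling

The analysis has three parts. Theorem 1 expresses the area of a bracket as a geometric mean. Lemma 1 shows how such a mean changes with the interval, which leads to the inequality for mean widths in Theorem 2. Theorem 3 gives the worst data, and Corollary 1 states the resulting guarantee.

We first need a factorization. Given a real polynomial $s$ of degree less than $r$, put

$$F(\theta)=s(x)\sin\theta,\qquad z=e^{i\theta}.$$

Then $F$ is a sine polynomial of degree at most $r$. By the Fejér–Riesz theorem, $1+F^2=|D(z)|^2$ for a real polynomial $D$ of degree at most $2r$, with no zeros in $|z|\le1$ and with $D(0)>0$. It follows that $D(1)=1$ and $D(0)=G_J(\sqrt{1+F^2})$. Define

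$$H=z^r/D,\qquad B_\pm=(1\pm iF)H .$$

Since $iFz^r$ is a real polynomial in $z$, these functions are analytic on the closed disc and have real coefficients. They satisfy

$$|B_\pm|=1\ \text{ on } |z|=1,\qquad B_\pm(1)=1,\qquad B_++B_-=2H. \tag{2}$$

**Theorem 1** *Let $C=2/(4^r r!)$. For every $m\in\mathcal M_J$,*

$$A(J)=C\,h_J^{r+1}\max_u G_J\!\left(\cos\frac{\pi u}{2}\right), \tag{3}$$

*where the maximum is over $|u|\le1$ with moments $m$. Also, $r!\,A(J)$ is the length of the range of $\int_Jx^ru\,dx$ over these $u$.*

*The area is continuous on $\mathcal M_J$ and vanishes exactly on its boundary. In the interior, the maximum is attained at*

$$u_s=\frac2\pi\arctan\big(s(x)\sin\theta\big)$$

*for a unique polynomial $s=\sum_{k<r}s_kx^k$, and*

$$\frac{\partial A(J)}{\partial m_k}=-\frac{A(J)}{h_J}\,s_k . \tag{4}$$

**Proof.** At a boundary point, a supporting hyperplane gives a nonzero polynomial $P$ of degree less than $r$ with $\int Pu=\int|P|$. Then $u=\operatorname{sign}P$ is unique, and both sides of (3) vanish.

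Let $m$ be interior. The function

$$s\mapsto\int_J\int_0^{s(x)}\frac2\pi\arctan(y\sin\theta)\,dy\,dx-\sum_k s_km_k$$

has a positive definite Hessian. Its limiting slope along the ray through $s\ne0$ is $\int|s|-\sum s_km_k>0$. It therefore has a unique critical point, which depends smoothly on $m$. This is the polynomial for which $u_s$ has moments $m$.

The function $\log\cos(\pi u/2)$ is concave in $u$, with derivative $-(\pi/2)s\sin\theta$ at $u_s$. Hence

$$\log G_J\!\left(\cos\frac{\pi u}2\right)\le\log G_J\!\left(\cos\frac{\pi u_s}2\right)-\frac1{h_J}\int_Js\,(u-u_s)\,dx .$$

So $u_s$ attains the maximum in (3), whose value is $1/D(0)$. Differentiating under the integral in the same way shows that the logarithm of this maximum has partial derivatives $-s_k/h_J$.

We next construct the bounding functions. Write $\gamma=\arctan F$ and $zH=|H|e^{i\chi}$, so that $zB_\pm=e^{i(\chi\pm\gamma)}$. For $\sigma=\pm1$, put $u_\sigma=\operatorname{sign}(\sin\gamma+\sigma\sin\chi)$. With principal logarithms, almost everywhere

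$$u_\sigma=\frac{2\gamma}\pi+\frac2\pi\operatorname{Im}\big[\log(1+\sigma zB_-)-\log(1-\sigma zB_+)\big]. \tag{5}$$

To check this, take $\sigma=1$. For $-\gamma<\chi<\pi+\gamma$, the two logarithms have imaginary parts $(\chi-\gamma)/2$ and $(\chi+\gamma-\pi)/2$, so the right side is $1$. For $\pi+\gamma<\chi<2\pi-\gamma$, the first is lowered by $\pi$, so the right side is $-1$. Replacing $\chi$ by $\chi+\pi$ gives the case $\sigma=-1$.

The expression in square brackets is analytic in the open disc and has bounded imaginary part. By (2), its Taylor series begins with $2\sigma z^{r+1}/D(0)$. Thus the sine series of $u_\sigma-u_s$ begins with

$$\frac{4\sigma}{\pi D(0)}\sin(r+1)\theta .$$

Now $x^k\sin\theta$ is a sine polynomial of degree $k+1$ with leading coefficient $(h_J/4)^k$. Hence both $u_\sigma$ have moments $m$, and

$$\int_Jx^r(u_{+1}-u_{-1})\,dx=\frac{2h_J^{r+1}}{4^rD(0)}. \tag{6}$$

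Furthermore,

$$\frac{\sin\gamma+\sigma\sin\chi}{\cos\gamma}=F+\sigma\operatorname{Im}\big(z^{r+1}\overline{D}\big)=P_\sigma(x)\sin\theta,$$

where $P_\sigma$ is a polynomial of degree $r$ whose leading coefficient has sign $\sigma$. So $u_\sigma=\operatorname{sign}P_\sigma$.

Let $f_\sigma$ have the given data and $r$-th derivative $u_\sigma$. For any admissible $f$ with these data, $g=f_\sigma-f$ vanishes with its first $r-1$ derivatives at both ends, and $P_\sigma g^{(r)}\ge0$. If $g$ changed sign, repeated use of Rolle's theorem would give $r+1$ sign changes of $g^{(r)}$, and hence of $P_\sigma$. This is impossible. Since

$$r!\int g=(-1)^r\int x^rg^{(r)}$$

and the lower moments of $g^{(r)}$ vanish, we get $(-1)^r\sigma g\ge0$.

Thus $f_{+1}$ and $f_{-1}$ are the bounding functions, and they give the extremes of $\int x^ru$. Equation (6) now proves (3), and (4) follows. Finally, the length of the range of $\int x^ru$ is upper semicontinuous in $m$ by compactness. It is therefore continuous at the boundary, where it vanishes. ■

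The next lemma is the main step in comparing different intervals.

**Lemma 1** *Let $S$ be a real polynomial of degree less than $r$, let $\kappa>0$, and put*

$$\Lambda_J(\kappa)=h_J^{1-r}\,G_J\!\left(\sqrt{\kappa^2+S(x)^2\sin^2\theta}\right).$$

*If $J\subset I$, then $\Lambda_J(\kappa)\ge\Lambda_I(\kappa)$.*

**Proof.** By scaling $S$, take $\kappa=1$. By translation and reflection, it suffices to show that $\Lambda=\Lambda_{[0,h]}(1)$ is nonincreasing in $h$. Use the factorization above with $s=S$. Since $x=h(1+\cos\theta)/2$,

$$h\,\partial_hF=-\cot(\theta/2)\,(\partial_\theta F-F\cot\theta).$$

We multiply by $F/(1+F^2)$, take the mean, and integrate the first term by parts. There is no boundary term, because $\log|H|=O(\theta^2)$ at $\theta=0$. This gives

$$h\,\partial_h\log\Lambda=1-r+\left\langle\frac{\log|H|}{1-\cos\theta}\right\rangle+\left\langle\frac{(1-|H|^2)\cos\theta}{1-\cos\theta}\right\rangle .$$

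If $g$ is analytic on the closed disc with real coefficients, then

$$g'(1)=\left\langle\frac{g(1)-\operatorname{Re}g}{1-\cos\theta}\right\rangle ,$$

as one checks on powers of $z$. Applying this to $\log D$ and to $H$ yields

$$\left\langle\frac{\log|H|}{1-\cos\theta}\right\rangle=D'(1)=r-\left\langle\frac{1-\operatorname{Re}H}{1-\cos\theta}\right\rangle .$$

Therefore

$$h\,\partial_h\log\Lambda=\|H\|^2-X,\qquad X=\left\langle\frac{|H|^2-\operatorname{Re}H}{1-\cos\theta}\right\rangle . \tag{7}$$

Put $\beta=B_+(0)=-B_-(0)$. We have $|\beta|<1$, since otherwise $B_+$ and $B_-$ would be opposite constants, contrary to (2). We shall prove

$$2X\ge\|H\|^2+\frac{1-\beta^2}{1+\beta^2}\qquad\text{and}\qquad\|H\|^2\le\frac{1-\beta^2}{1+\beta^2}. \tag{8}$$

Together these make the derivative in (7) nonpositive.

For the first inequality, let $T=\operatorname{Re}(1/H)$. This is a cosine polynomial of degree at most $r$, equal to $1$ at $\theta=0$. Hence $(1-T)/(1-\cos\theta)$ is a cosine polynomial of degree less than $r$. It is orthogonal to $\operatorname{Re}H=|H|^2T$, because $H$ is divisible by $z^r$. It follows that

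$$X=\left\langle\frac{|H|^2(1-T)^2}{1-\cos\theta}\right\rangle .$$

Define three functions, analytic on the closed disc:

$$B=B_+B_-,\qquad N=(1-B_+)(1-B_-),\qquad V=\frac{1+z}{1-z}\,N .$$

On the circle we have $B=H/\overline H$, $1+B=2HT$, $N=2H(T-1)$ and $V=i\cot(\theta/2)N$. Consequently

$$8X=\|N\|^2+\|V\|^2 .$$

Since $\langle\operatorname{Re}H\rangle=0$ and $B(0)=-\beta^2$,

$$\|N\|^2=4\|H\|^2+\|1+B\|^2=4\|H\|^2+2(1-\beta^2).$$

Also $\overline V=-V\overline B$, so $\langle V(1-\overline B)\rangle=2V(0)=2(1-\beta^2)$. As $\|1-B\|^2=2(1+\beta^2)$, the Cauchy–Schwarz inequality gives

$$\|V\|^2\ge\frac{2(1-\beta^2)^2}{1+\beta^2}.$$

Adding the last two displays proves the first inequality in (8).

For the second, $H(0)=0$ gives

$$\|H\|^2=2\langle(\operatorname{Re}H)^2\rangle=\tfrac12\big\langle(\operatorname{Re}B_++\operatorname{Re}B_-)^2\big\rangle .$$

Let $E_\pm=(z\pm\beta)/(1\pm\beta z)$. For all $k\ge0$ we have $\langle B_\pm^k\rangle=(\pm\beta)^k=\langle E_\pm^k\rangle$. So $B_\pm$ and $E_\pm$ have the same distribution on the circle. Both functions

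$$\operatorname{Re}E_\pm=\frac{(1+\beta^2)\cos\theta\pm2\beta}{1+\beta^2\pm2\beta\cos\theta}$$

increase with $\cos\theta$. By the rearrangement inequality, the mean of a product with given marginal distributions is largest when the factors are similarly ordered. Hence

$$\|H\|^2\le\left\|\frac{E_++E_-}2\right\|^2=\left\|\frac{(1-\beta^2)z}{1-\beta^2z^2}\right\|^2=\frac{1-\beta^2}{1+\beta^2}.\qquad■$$

We can now compare the mean widths $A(J)/h_J$ before and after sampling.

**Theorem 2** *For every admissible function and every partition of $I$ into intervals $J_1,\dots,J_n$,*

$$\sum_{j=1}^n\frac{A(J_j)}{h_{J_j}}\le\frac{A(I)}{h_I}. \tag{9}$$

**Proof.** The moment vectors of the pieces vary independently, and their sum is the moment vector of $I$. So the left side of (9) minus the right side is a continuous function on $\prod_j\mathcal M_{J_j}$. Suppose its maximum is positive, and consider a maximizer.

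At least one piece has positive area. Let $J$ be any such piece. Its moment vector is interior, and hence so is that of $I$. Let $s_J$ and $s_I$ be the polynomials of Theorem 1, and put

$$\kappa_J=A(J)/h_J^2,\qquad\kappa_I=A(I)/h_I^2 .$$

By (4), stationarity with respect to the moments of $J$ gives $\kappa_Js_J=\kappa_Is_I$. Call this polynomial $S$. Formula (3) then reads

$$\Lambda_J(\kappa_J)=C=\Lambda_I(\kappa_I).$$

Lemma 1 gives $\Lambda_J(\kappa_I)\ge C$. Since $\Lambda_J$ is strictly increasing, $\kappa_J\le\kappa_I$.

Thus $A(J)/h_J\le\kappa_Ih_J$ for every piece, including those of area zero. Summing gives (9) at the maximizer, a contradiction. ■

The following theorem shows that almost all of the mean width can pass to the longer of two pieces.

**Theorem 3** *For every $r\ge1$ and $\varepsilon>0$ there are endpoint data with $A(I)>0$ and the following property. For each $t\in(0,1)$, some admissible function with these data leaves area at least $(\max\{t,1-t\}-\varepsilon)A(I)$ after an evaluation at $a+t(b-a)$.*

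**Proof.** By scaling, take $I=[-1,1]$, and put $u_0=\operatorname{sign}(x^{r-1})$. For $|u|\le1$, the quantity

$$\Delta=\int_I|x|^{r-1}|u_0-u|\,dx=\int_I|x|^{r-1}dx-m_{r-1}$$

is determined by the data. It bounds $|\int x^r(u_0-u)|$, so Theorem 1 gives

$$A(I)\le2\Delta/r! . \tag{10}$$

Let $\eta>0$ be small and put $\lambda=\eta^{r-1/2}$. As data, take the moments of $u_0\mathbf 1_{\{|x|>\eta\}}$, with $m_{r-1}$ decreased by $\lambda$. The functions constructed below show that these data are feasible. We have $\Delta=\lambda+2\eta^r/r=\lambda(1+o(1))$ as $\eta\to0$.

Given the sample point, let $J$ be a longer one of the two pieces. It contains $[-1,0]$ or $[0,1]$. Let $\omega=2/(\pi h_J\sin\theta)$ be the arcsine probability density on $J$. By (1),

$$G_J\big(\omega|x|^{1-r}\big)=\frac1\pi\left(\frac4{h_J}\right)^r. \tag{11}$$

For $M\ge1$, put $g=\min\{M,\omega|x|^{1-r}\}$ on $J$ and $g=0$ elsewhere. The functions $\log(\omega|x|^{1-r})$ are bounded in $L^2(d\theta)$ uniformly in $J$. So $G_J(g)$ tends to the value in (11) as $M\to\infty$, uniformly in $J$. Since $g\ge1/\pi$ on $J$,

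$$\frac{1-\eta^r}{\pi r}\le Z:=\int_{|x|>\eta}|x|^{r-1}g\,dx\le1 .$$

Set $u=u_0(1-\lambda g/Z)$ for $|x|>\eta$. On $[-\eta,\eta]$, let $u$ be the polynomial of degree less than $r$ that makes the total moments equal to the data. For fixed $M$, its moments on $[-\eta,\eta]$ are $O(\lambda)$ in orders $k\le r-2$ and zero in order $r-1$. Rescaling this interval shows that the polynomial is $O(\lambda\eta^{1-r})=o(1)$ there, uniformly in $J$.

For small $\eta$ we therefore have $|u|\le1$, and on $J$

$$\cos\frac{\pi u}2\ge(1-o(1))\frac{\pi\lambda g}2 .$$

By (3) and (10),

$$\frac{A(J)}{A(I)}\ge(1-o(1))\,\frac\pi2\,4^{-r}h_J^{r+1}G_J(g).$$

Choose $M$ large and then $\eta$ small. By (11), the right side is at least $h_J/2-\varepsilon$ for every $J$. ■

**Corollary 1** *For every $r\ge1$, the largest fraction of the area that an evaluation at $a+t(b-a)$ removes for all admissible functions is $\min\{t,1-t\}$. In particular, the midpoint always removes at least half. No rule that chooses the point from the data guarantees more for all data.*

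**Proof.** By (9), the remaining area is at most $\max\{t,1-t\}A(I)$. Theorem 3 gives the matching bound, with the same data for all $t$. ■

## 4 Repeated sampling

For $n$ equal intervals, Theorem 2 guarantees area at most $A(I)/n$. To obtain the order $n^{-r}$, we measure subintervals by a length adapted to the data. Put

$$K=r\,2^{(1-r)/r},\qquad\text{so that}\qquad K^r=2(r/2)^r\ge1 .$$

**Lemma 2** *Suppose $A(I)>0$. Let $s$ be the polynomial of Theorem 1 for $I$, let $p=s+i$, and for $J\subset I$ define*

$$\rho(J)=\frac{h_J}{h_I}\left(\frac{G_I(p)}{G_J(p)}\right)^{1/r}.$$

*(a) For every admissible function with the given data and every partition of $I$, $\sum_JA(J)/\rho(J)^r\le2A(I)$.*

*(b) There is a positive function $\nu$, depending only on the data, with $\int_I\nu\le K$ and $\rho(J)\le\int_J\nu$ for all $J$.*

*(c) If $J'$ is a half of $J$, then $\rho(J')\ge\rho(J)/8$.*

**Proof.** (a) With $\theta$ the parameter of $I$, let $\psi=(s^2+\sin^{-2}\theta)^{1/2}\ge|p|$. For $|v|\le1$, the tangent to the concave function $\cos(\pi v/2)$ at $u_s$ gives

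$$\psi\cos\frac{\pi v}2\le\frac1{\sin\theta}-\frac\pi2\,s\,(v-u_s).$$

On each piece $J$, let $v$ be the maximizer in (3). Then $v$ and $u_s$ have the same moments on $I$, so

$$\int_I|p|\cos\frac{\pi v}2\,dx\le\frac{\pi h_I}2 .$$

Now use the parameter of $J$. The arithmetic–geometric mean inequality and $G_J(\sin\theta)=1/2$ give

$$\int_J|p|\cos\frac{\pi v}2\,dx\ge\frac{\pi h_J}4\,G_J(p)\,\frac{A(J)}{Ch_J^{r+1}} .$$

Hence $\sum_JG_J(p)A(J)h_J^{-r}\le2Ch_I$. Since $1+s^2\sin^2\theta\le|p|^2$, formula (3) also gives $Ch_I\le G_I(p)A(I)h_I^{-r}$. This proves (a).

(b) For $r=1$, take $\nu=1/h_I$. For $r\ge2$, put $\alpha=(r-1)/r\ge1/2$. Write $p$ as a constant times $\ell_1\cdots\ell_{r-1}$, where each factor is $1$ or has the form $x-\zeta$. Define

$$\nu(x)=\frac1{(r-1)h_I}\sum_{j=1}^{r-1}\left(\frac{G_I(\ell_j)}{|\ell_j(x)|}\right)^\alpha .$$

By (1),

$$\int_J|x-\zeta|^{-1/2}dx\ge\left|\int_J(\zeta-x)^{-1/2}dx\right|=h_J\,G_J(x-\zeta)^{-1/2}.$$

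Jensen's inequality then gives $h_JG_J(\ell_j)^{-\alpha}\le\int_J|\ell_j|^{-\alpha}$. By the arithmetic–geometric mean inequality,

$$\rho(J)\le\frac{h_J}{(r-1)h_I}\sum_j\left(\frac{G_I(\ell_j)}{G_J(\ell_j)}\right)^\alpha\le\int_J\nu .$$

To bound $\int_I\nu$, take $I=[-1,1]$ and consider

$$\zeta\mapsto G_I(x-\zeta)^\alpha\cdot\frac12\int_{-1}^1|y-\zeta|^{-\alpha}dy .$$

This function is continuous on the plane and tends to $1$ at infinity. Off $I$ it is subharmonic, being an integral of exponentials of harmonic functions. On $I$ it equals

$$2^{-\alpha}\,\frac r2\big((1+\zeta)^{1/r}+(1-\zeta)^{1/r}\big)\le K .$$

By the maximum principle it is at most $K$ everywhere. A constant factor contributes $1\le K$, so $\int_I\nu\le K$.

(c) Let $R=\max_J|x-\zeta|$. Then $G_{J'}(x-\zeta)\le R$, while (1) gives $G_J(x-\zeta)\ge R/4$. Thus $G_{J'}(p)\le4^{r-1}G_J(p)$, which proves (c). ■

Theorem 4 applies this lemma to a sample chosen in advance and to the procedure of Section 2. The summation over levels of bisection in part (b) follows the idea used for $r=1$ in [1].

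**Theorem 4** *Let $r\ge1$.*

*(a) For all endpoint data and all $n\ge1$, there is a partition into $n$ intervals, depending only on these data, whose total area is at most $4(r/2n)^rA(I)$ for every admissible function with these data.*

*(b) When the procedure of Section 2 has $n$ intervals, their total area is at most $16(8r/n)^rA(I)$.*

*(c) For every $\varepsilon>0$ there is an admissible function with $A(I)>0$ such that, for all large $n$, every partition into $n$ intervals has total area at least $(\pi/2-\varepsilon)(r/2n)^rA(I)$.*

**Proof.** In (a) and (b) we may assume $A(I)>0$.

(a) Divide $I$ into $n$ intervals with equal integrals of $\nu$. Each has $\rho\le K/n$. By Lemma 2(a), the total area is at most $2(K/n)^rA(I)=4(r/2n)^rA(I)$.

(b) Put $\tau=16K/n$, so that the claimed bound is $8\tau^rA(I)$. Since the area never increases, we may assume $\tau<1=\rho(I)$.

Call an interval *dyadic* if it arises from $I$ by repeated bisection. Because $|p|\ge1$, the maximal dyadic intervals with $\rho\le\tau$ form a finite partition $\mathcal P$. By Lemma 2(c), each member has $\rho>\tau/8$. By Lemma 2(b), $\mathcal P$ has at most $8K/\tau=n/2$ members. By Lemma 2(a), its total area satisfies $A_{\mathcal P}\le2\tau^rA(I)$.

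Let $\delta$ be the largest area among the $n$ current intervals. Each of the $n-1$ bisected intervals had area at least $\delta$. At most $|\mathcal P|-1$ of them properly contain a member of $\mathcal P$, so at least $n/2$ lie within members of $\mathcal P$.

By Corollary 1, the areas of all dyadic intervals lying within members of $\mathcal P$ sum to at most $2A_{\mathcal P}$. Hence $n\delta/2\le2A_{\mathcal P}$. The current total area is at most $n\delta\le8\tau^rA(I)$.

(c) On $I=[-1,1]$, take

$$u=u_0(1-\lambda g),\qquad g=\min\{M,|x|^{-(r^2-1)/r}\},$$

with $u_0$ as in the proof of Theorem 3, $M\ge1$ and $0<\lambda<1/M$. Then $\cos(\pi u/2)$ agrees almost everywhere with the positive continuous function $\varphi=\sin(\pi\lambda g/2)$. By (3), $A(J)\ge Ch_J^{r+1}\min_J\varphi$. For a partition into $n$ intervals, Hölder's inequality gives

$$\sum_JA(J)\ge Cn^{-r}\Big(\sum_Jh_J\min_J\varphi^{1/(r+1)}\Big)^{r+1}.$$

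Partitions whose longest interval exceeds a fixed length have total area bounded away from zero. For the remaining partitions, the sum in parentheses is close to $\int\varphi^{1/(r+1)}$ when that length is small. Using (10), we obtain

$$\liminf_{n\to\infty}\ n^r\inf\frac{\sum_JA(J)}{A(I)}\ \ge\ \frac{\big(\int_I\varphi^{1/(r+1)}\big)^{r+1}}{4^r\lambda\int_I|x|^{r-1}g},$$

where the infimum is over partitions into $n$ intervals. Let $\lambda\to0$ and then $M\to\infty$. Both $\int g^{1/(r+1)}$ and $\int|x|^{r-1}g$ tend to $2r$. The right side therefore tends to $(\pi/2)(r/2)^r$. ■

## 5 Conclusions

The guarantee that midpoint sampling removes half of a Lipschitz bracket holds under a bound on a derivative of any order, provided that evaluations return all lower derivatives. At every order, one half is the best fraction that holds for all data, and the midpoint is the only fixed position that achieves it. We do not claim that the midpoint is the best point for each individual set of data when $r\ge2$.

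With $n$ intervals, the area can always be reduced to the fraction $c\,(r/2n)^r$, where for each $r$ the best constant $c$ lies between $\pi/2$ and $4$. We have not determined its exact value. The lower bound holds even for points chosen with full knowledge of the function. Bisecting the largest bracket meets the guarantee of Theorem 4(a) with at most a constant multiple of the evaluations, and this multiple does not depend on $r$.
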